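# A Context-Free Language That Isolated Adversaries Cannot Mistranslate

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised translation needs a language with *no plausible ambiguities*: a prior should find every substantial mistranslation unlikely. The random languages used to support this condition take more bits to describe than the translators they rule out. We ask how simple such a language can be, and find that the boundary lies between regular and context-free grammars.

Every finite-state prior is fooled, on any sufficiently unpredictable source, by a lossless translator with $O(\log n)$ bits of memory. This translator destroys every long passage of a $2n$-word sentence and leaves its probability almost unchanged.

In contrast, we give a probabilistic context-free grammar with three words and six nonterminals that resists far stronger translators. Two computationally unbounded adversaries may rewrite one half of the sentence each, sharing $n/\mathrm{polylog}(n)$ bits computed from the entire sentence. If the rewriting is lossless, then with high probability the result is either implausible or made of long passages of the truth. For translators with memory up to about $n^{1/5}$, the word error rate of plausible translations also tends to zero.

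## 1 Introduction

*A Theory of Unsupervised Translation for Understanding Animal Communication* [Anonymous, 2022] shows that a prior over translations can replace parallel data when there are no plausible ambiguities. That paper and its full version [Goldwasser et al., 2023] verify the condition for random languages by a union bound over the translator family $\Theta$. The argument needs the language to contain at least about $\log|\Theta|$ random bits.

The paper's Appendix C.1 offers a different intuition. It pictures a bad translator as a team of *isolated adversaries*, each mistranslating one paragraph, whose lies eventually become inconsistent. Here the adversaries are limited by what they can see, however many parameters they have. Could a language with a very short description defeat them, and what kind of grammar would it need?

- *A regular grammar is not enough.* Adversaries who each see $O(\log n)$ words can replace all long passages without a finite-state prior noticing (Thm. 3.1).
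- *A linear context-free grammar is enough.* In the *echo language*, a call is followed by a response that repeats parts of it backwards. Adversaries can plausibly do little more than move long passages and change a few words, even if they share a nearly linear number of bits (Thm. 4.1).

Thus a language need not be more complex than its translators. One fixed grammar satisfies the condition for families with $\log|\Theta|\ge 2^n$. It does so through center-embedding, a feature often discussed as a dividing line between animal and human communication [Hauser et al., 2002]. Appendix A reviews related work.

**On the scope of the results.** The bounds are information-theoretic, and the echo language is an example, with no claim that any species speaks it. Its prior must be accurate to a sublinear number of bits per sentence, whereas random sub-tree languages tolerate a linear gap. Passages really can be moved (Appendix F), so we cannot use the 0-1 loss. We do not know the best exponents in Thm. 4.1 or Cor. 4.2.

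## 2 A framework for isolated adversaries

Target sentences are strings $z\in\mathcal W^{2n}$ over a fixed vocabulary. We are given a prior $\rho$ and a family of lossless (1–1) translators $\{f_\theta\}_{\theta\in\Theta}$ containing the ground truth $f_\star$. Let $\tau$ be the distribution of true translations.

The errors of $f_\theta$ are described by its *alteration* $\pi=f_\theta\circ f_\star^{-1}$, a 1–1 map from a set of target sentences to target sentences. Any event that mentions $\pi(z)$ includes the requirement that $\pi(z)$ is defined. In this notation, Condition 3.2 of Anonymous [2022] reads as follows.

**Condition 2.1** (No plausible ambiguities)**.** *For a loss $\ell$ and parameters $\epsilon,\gamma,K$, every alteration $\pi$ arising from $\Theta$ satisfies*
$$\mathbb E_{z\sim\tau}[\ell(z,\pi(z))]\ge\epsilon\implies \Pr_{z\sim\tau}[\rho(\pi(z))<2^{-K}]>\gamma .$$

We restrict only the flow of information within an alteration.

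**Definition 2.2** (Hints and memory)**.** *A map $\pi$ uses an $s$-bit hint at cut $c$ if*
$$\pi(z)=f_{M(z)}(z_{\le c})\;g_{M(z)}(z_{>c})$$
*for some function $M$ with values in $\{0,1\}^s$ and some length-preserving functions $f_M,g_M$. It has memory $s$ if it uses an $s$-bit hint at every cut.*

None of these functions needs to be efficient. A letter-to-letter transducer with $2^s$ states has memory $s$, and a map with a context window of $w$ words has memory $O(w)$. Hints add under composition, so it suffices to bound them for $f_\theta$ and $f_\star^{-1}$.

We compare sentences in three ways.

- The *$k$-gram loss* $\ell_k(z,z')$ is the fraction of length-$k$ windows of $z'$ whose content occurs nowhere in $z$, as in BLEU [Papineni et al., 2002]. Short strings occur by chance, so one should think of $k=\lceil\log^2 n\rceil$.
- The *word error rate* $\mathrm{WER}(z,z')$ is the edit distance divided by $2n$.
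- The *move distance* $\mathrm{mv}(z,z')$ is the least $r$ such that $z'$ is obtained by cutting $z$ into at most $r$ blocks, reordering them, and substituting at most $r$ words. It is a variant of the translation edit rate [Snover et al., 2006].

## 3 Finite-state priors have plausible ambiguities

A prior is *finite-state* if $\rho(z)\propto v^\top Q_{z_1}\cdots Q_{z_{2n}}v'$ for fixed nonnegative vectors $v,v'$ and fixed nonnegative matrices $Q_w$, $w\in\mathcal W$. This includes Markov models, hidden Markov models and probabilistic regular grammars.

**Theorem 3.1.** *Fix a finite-state prior $\rho$ and constants $a,c>0$, and let $n$ be large. Suppose that $\Pr_{z\sim\tau}[z_I=u]\le 2^{-c|I|}$ for every interval $I$ and string $u$. Then there are $L=O(\log n)$ and a permutation $\pi$ of $\mathcal W^{2n}$ such that:*

1. *$\pi$ has memory $O(\log n)$ and uses no hint at the middle cut.*
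2. *$2^{-n^{-a}}\rho(z)\le\rho(\pi(z))\le 2^{n^{-a}}\rho(z)$ for every $z$.*
3. *With probability at least $1-1/n$ over $z\sim\tau$, we have $\ell_k(z,\pi(z))=1$ for all $2L\le k\le 2n$.*

This applies even to a perfect prior $\rho=\tau$. The proof is in Appendix C.

## 4 The echo language

Let $\mathcal W=\{0,1,\bot\}$ and $n=2m+1\ge3$. A *call* $x\in\{0,1\}^n$ has independent bits, with joint law $\beta$. A bit in an even position is 1 with probability $1/8$. The bit in position $2i-1$ is 1 with probability $1/3$, $1/4$ or $1/6$ when $i\equiv1$, $2$ or $0\pmod 3$, respectively.

The call is covered by $m$ overlapping *phrases* $P_i=\{2i-1,2i,2i+1\}$. For $A\subseteq[m]$, put $S(A)=\bigcup_{i\in A}P_i$. Let $\mathrm{echo}(x,A)$ be $x$ with every position outside $S(A)$ replaced by the blank $\bot$. The *response* is $y=\mathrm{echo}(x,A)$ for an independent, uniformly random $A$. The *echo language* $\rho$ is the law of
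$$z=x_1\cdots x_n\,y_n\cdots y_1 .$$

This language comes from a linear grammar with six nonterminals $R_{i,e}$, where $i\in\mathbb Z_3$ and $e\in\{0,1\}$. Write $a^{[1]}=a$ and $a^{[0]}=\bot$. The start symbol is $R_{1,0}$ and the rules are
$$R_{i,e}\to a\,b\;R_{i+1,e'}\;b^{[e']}a^{[e\vee e']},\qquad R_{i,e}\to a\,a^{[e]} .$$
Each kind of rule has probability $1/2$, the bit $e'$ is fair, and $a,b$ have the biases above. Conditioning on length $2n$ gives $\rho$.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for the echo language. If an alteration $\pi$ uses an $s$-bit hint at the middle cut, then for every $t\ge\max(s,1)$,*
$$\Pr_{z\sim\rho}\Big[\rho(\pi(z))\ge2^{-t}\rho(z)\ \text{ and }\ \mathrm{mv}(z,\pi(z))>C\sqrt{nt}\,\log^2n\Big]\le2^{-t}.$$

Because the probability is exponentially small, the theorem also covers imperfect priors.

**Corollary 4.2.** *Let $\log n\le s\le n$, and let $\tau$ be any distribution with $\tau(z)\le2^s\rho(z)$ for all $z$. Put*
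$$K=H(\rho)+3\sqrt{ns},\qquad \alpha=(s/n)^{1/4}\log^2n,\qquad \gamma(\pi)=\Pr_{z\sim\tau}[\rho(\pi(z))<2^{-K}].$$
*Then $\gamma(\mathrm{id})\le2/n$, and for every alteration $\pi$:*

1. *If $\pi$ uses an $s$-bit hint at the middle cut, then $\mathbb E_\tau[\ell_k(z,\pi(z))]\le\gamma(\pi)+O(k\alpha)$ for all $k\le n$.*
2. *If $\pi$ has memory $s$, then $\mathbb E_\tau[\mathrm{WER}(z,\pi(z))]\le\gamma(\pi)+O(s\alpha)$.*

*Fix $\epsilon>0$ and a family $\Theta$ whose alterations fall under one of these items, with error term $o(1)$. For large $n$, Cond. 2.1 holds with $\gamma=\epsilon/2$. Moreover, $O((1+\log|\Theta|)/\epsilon)$ unlabeled sentences suffice to find a translator with expected loss below $\epsilon$, with probability 99%.*

For $k=\lceil\log^2n\rceil$, the first error term vanishes when $s\le n/\log^{17}n$. This range is optimal up to logarithmic factors, since a hint of $O(n)$ bits can contain the whole sentence. The second error term vanishes when $s\le n^{1/5}/\log^2n$. The proofs are in Appendices D and E.

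## A Related work

**Unsupervised translation.** The sub-tree, knowledge-graph and common-nonsense models [Anonymous, 2022, Goldwasser et al., 2023] are random, and their guarantees weaken as $\log|\Theta|$ grows. Our verification of Cond. 2.1 does not involve $|\Theta|$, which enters only the sample complexity. Galanti et al. [2018] note that permuting samples of similar likelihood produces wrong unsupervised mappings. Thm. 3.1 combines this idea with the usual pigeonhole argument for automata.

**Tamper-resilient codes.** Cond. 2.1 resembles tamper detection [Jafargholi and Wichs, 2015], and two isolated adversaries form the split-state model of non-malleable codes [Dziembowski et al., 2010]. Explicit codes and extractors for this model are known [Aggarwal et al., 2014, Chattopadhyay et al., 2016], and their guarantees need no allowance for moved passages. We know of none that is generated by a fixed grammar.

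**Correlated sources.** Functions that preserve the correlation between two product sources tend to depend on single coordinates. This principle goes back to Witsenhausen [1975], has robust forms [Friedgut et al., 2002, Alon et al., 2004], and has been applied to erasure sources [Khorasgani et al., 2022]. These are the closest precedents we know for Thm. 4.1. Our setting adds nearly linear hints, exponentially small success probabilities, and the need to recover word order.

**Techniques.** We use Marton's inequality and the linearity test of Blum et al. [1993], with the Fourier analysis of Bellare et al. [1996]. Adding noise to single out coordinates among parities is an idea of Håstad [2001].

## B Notation and basic facts

Logarithms are base 2, and $\oplus$ is symmetric difference. We write $\mathrm{KL}(Z\|\rho)$ for the divergence of the law of $Z$ from $\rho$. Put $w_q(b)=-\log\Pr_\beta[x_q=b]$, which lies in $[0.19,3]$. Let $h_q=\mathbb E_\beta[w_q(x_q)]$ and $h(S)=\sum_{q\in S}h_q$. Note that $\mathrm{echo}(x,A)$ determines $A$ through its even positions.

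**(F1)** Against a product distribution, the divergences of marginals on disjoint sets of coordinates sum to at most the joint divergence.

**(F2)** If $\mathrm{KL}(X\|\beta)\le\Delta\le n$, then $\sum_q|\mathbb E\,w_q(X_q)-h_q|=O(\sqrt{n\Delta})$. This follows from (F1), Pinsker's inequality and Cauchy–Schwarz. Entropy is cross-entropy minus divergence, so also $H(X_S)=h(S)\pm O(\sqrt{n\Delta})$ for every fixed $S$.

**(F3)** If random strings $Y,Y'\in\mathcal W^n$ differ in $e$ positions on average, then $H(Y\mid Y')=O((e+1)\log n)$. To see this, list the differences.

**(F4)** [Marton, 1986] A random subset of $[m]$ with entropy $m-D$ can be coupled with a uniform subset so that their symmetric difference has expected size at most $\sqrt{mD}$.

## C Proof of Thm. 3.1

Let $N=2n$, let the matrices be $d\times d$, and put $b=(a+2)d^2$ and $L=\lceil (b+5)\log N/c\rceil$. For $u\in\mathcal W^L$, let $Q_u=Q_{u_1}\cdots Q_{u_L}$. The nonzero entries of $Q_u$ have logarithms of absolute value $O(L)$.

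Classify $u$ by recording, for each entry $\xi$ of $Q_u$, either that $\xi=0$ or the integer $\lfloor N^{a+1}\log\xi\rfloor$. For large $N$ there are at most $N^b$ classes.

Tile the sentence with blocks of length $L$, from the middle outwards. Let $\psi$ be a uniformly random permutation of $\mathcal W^L$ that preserves every class. Let $\pi$ apply $\psi$ to each block and fix the leftover words at the ends. Item 1 is immediate. Replacing a block changes each entry of its matrix by a factor of at most $2^{N^{-a-1}}$, so nonnegativity gives item 2.

At most $N^{b+3}$ strings lie in classes of size below $N^3$. The probability that some block of $z$ is such a string is at most $N^{b+4}2^{-cL}\le1/N$. Any other block is sent to a substring of $z$ with probability at most $N^{-2}$ over $\psi$. Hence, for some fixed $\psi$, with probability at least $1-2/N$ no block of $\pi(z)$ occurs in $z$. Every window of length at least $2L$ contains a block, which gives item 3. □

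## D Plausible alterations of the echo language are copies

### D.1 Intuition via repeated responses

Imagine several responses to the same call, all rewritten by the second adversary. Together, the rewritten responses cannot reveal much more of the rewritten call than the originals reveal of the true call. This holds however we correlate the responses.

One choice of correlation shows that the adversary decides whether to repeat each phrase by a parity of the original decisions. A second shows that each parity involves just one phrase, and that neighbors come from neighbors. The resulting map between phrases has a short description, so we can condition on it. The biases of the call then force corresponding phrases to contain the same words.

### D.2 Formal statement and analysis

We prove a statement that also allows lossy maps. All implied constants are absolute.

**Theorem D.1.** *Let $Z$ be any random sentence, and let $\pi$ be any map, not necessarily 1–1, that uses an $s$-bit hint at the middle cut. Put*
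$$\Delta=1+s+\mathrm{KL}(Z\|\rho)+\mathrm{KL}(\pi(Z)\|\rho)+H(Z\mid\pi(Z)).$$
*Then $\mathbb E[\mathrm{mv}(Z,\pi(Z))]=O(\sqrt{n\Delta}\,\log^2n)$.*

**Setup.** Conditioning on the hint raises each divergence by at most $s$ on average, and does not raise the conditional entropy on average. By concavity of the square root, we may therefore assume $s=0$. We may also assume $\Delta\le n$. Put
$$\delta=\sqrt{n\Delta}\ge\Delta,\qquad \Lambda=\delta\log^2n .$$

Let $X,Y$ be the call and response of $Z$, and let $U=f(X)$ and $V=g(Y)$ be those of $\pi(Z)$. Both sentences lie in the support of $\rho$, so
$$Y=\mathrm{echo}(X,A^\circ),\qquad V=\mathrm{echo}(U,B^\circ)$$
for random sets $A^\circ,B^\circ$. Fact (F2) applies to both $X$ and $U$, and $H(X\mid U,V)\le\Delta$.

The chain rule gives $m-H(A^\circ\mid X)\le\mathrm{KL}(Z\|\rho)$. The pair $(X,B^\circ)$ determines $\pi(Z)$, so
$$H(B^\circ\mid X)\ge H(A^\circ\mid X)-H(Z\mid\pi(Z))\ge m-\Delta .$$
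Apply (F4) to $A^\circ$ and to $B^\circ$, conditionally on each value of $X$. This extends the probability space by sets $A,B$, *each uniform and independent of $X$*, such that
$$\mathbb E|A\oplus A^\circ|\le\delta,\qquad \mathbb E|B\oplus B^\circ|\le\delta. \tag{1}$$

A *test* is a random tuple $(A^1,\dots,A^k)$ of subsets of $[m]$, with $k\le3$. The tuple is independent of $X$, and each set is uniform. Given $X$ and the test, draw $(A^{\circ l},B^{\circ l},B^l)$ independently for each $l$, from the conditional law of $(A^\circ,B^\circ,B)$ given $X$ and $A=A^l$. For a position $q$, define
$$c_q=\Pr\Big[q\notin\bigcup_lS(A^l)\Big],\qquad c'_q=\Pr\Big[q\notin\bigcup_lS(B^l)\ \Big|\ X\Big].$$

**Lemma D.2** (Rewritten responses reveal little more)**.** *For every test,*
$$\mathbb E\sum_qw_q(U_q)\,(c_q-c'_q)\le O(\delta\log n).$$

*Proof.* Let $Y^l=\mathrm{echo}(X,A^{\circ l})$, $\tilde Y^l=\mathrm{echo}(X,A^l)$ and $V^l=g(Y^l)=\mathrm{echo}(U,B^{\circ l})$. Bold letters denote the corresponding $k$-tuples. By (F2), (F3) and (1),
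$$H(X\mid\mathbf Y)\ge H(X\mid\tilde{\mathbf Y})-H(\mathbf Y\mid\tilde{\mathbf Y})\ge\sum_qc_qh_q-O(\delta\log n).$$
Since $\mathbf V$ is a function of $\mathbf Y$,
$$H(X\mid\mathbf Y)\le H(U\mid\mathbf V)+H(X\mid U,V^1)\le H(U\mid\mathbf V)+\Delta .$$
Given $\mathbf V$, the only unknown positions of $U$ are those that are blank in every $V^l$. Bound their entropy by their cross-entropy with $\beta$, and use (1) to replace each $B^{\circ l}$ by $B^l$. This gives
$$H(U\mid\mathbf V)\le\mathbb E\sum_qw_q(U_q)c'_q+O(\delta).$$
Finally, $\sum_qc_qh_q=\mathbb E\sum_qw_q(U_q)c_q\pm O(\delta)$ by (F2). □

For a partial map $p$ from $[m]$ to $[m]$, call $j\in[m-1]$ a *break* unless $p(j)$ and $p(j+1)$ are both defined and differ by exactly 1.

**Lemma D.3** (Locating the phrases)**.** *There is a partial 1–1 map $p$, determined by $X$, with $O(\delta\log n)$ breaks in expectation, such that*
$$\mathbb E|B\oplus p^{-1}(A)|=O(\delta\log n),\qquad H(p)=O(\Lambda).$$

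*Proof.* Write $\chi_T(A)=(-1)^{|T\cap A|}$. Let $b_j=-1$ if $j\in B$ and $b_j=1$ otherwise, and define $b^l_j$ from $B^l$ in the same way.

For each value of $X$, put $\phi_j(A)=\mathbb E[b_j\mid X,A]$, and let $T_j$ maximize the Fourier coefficient $\hat\phi_j(T)$. This maximum is at least $\hat\phi_j(\emptyset)=0$. Set
$$e_j=\Pr[b_j\ne\chi_{T_j}(A)\mid X]=\tfrac12\big(1-\hat\phi_j(T_j)\big).$$

*First test.* Take $A^1,A^2$ independent and $A^3=A^1\oplus A^2$. Given $X$, the sets $B^1,B^2,B^3$ are uniform and pairwise independent. Since $A^3\subseteq A^1\cup A^2$,
$$c_q-c'_q=\Pr[q\notin S(B^1)\cup S(B^2),\ q\in S(B^3)\mid X]\ge0 .$$
For $q=2j$, pairwise independence and Parseval's identity show that this equals
$$\frac{1-\mathbb E[b_j^1b_j^2b_j^3\mid X]}8=\frac{1-\sum_T\hat\phi_j(T)^3}8\ge\frac{e_j}4 .$$
Lemma D.2 therefore gives
$$\mathbb E\sum_je_j=O(\delta\log n). \tag{2}$$

Call $j$ *linear* if $e_j<1/4$. By (2), the expected number of nonlinear indices is $O(\delta\log n)$. Given $X$, the $b_j$ are independent fair signs. Hence the sets $T_j$ of linear indices are nonempty and pairwise distinct.

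*Second test.* Draw fair bits $\sigma_1,\dots,\sigma_{m+1}$, and let $J=\{i:\sigma_i=\sigma_{i+1}=1\}$. Let $A^1$ be uniform, and let $A^2$ agree with $A^1$ on $J$ and be resampled elsewhere. Then
$$\mathbb E[\chi_T(A^1)\chi_{T'}(A^2)]=\mathbf 1_{T=T'}\,\kappa(T),\qquad \kappa(T)=2^{-|T\cup(T+1)|}.$$
Here $\kappa$ is $1/4$ on singletons, $1/8$ on adjacent pairs, and at most $1/16$ on all other nonempty sets.

Suppose that every phrase containing $q$ has a linear index. We evaluate $c'_q$ by replacing each $b_j^l$ with $\chi_{T_j}(A^l)$.

- If $q$ lies only in $P_j$, then $c_q=\frac14(1+\frac14)$ and
$$c'_q\le\tfrac14\big(1+\kappa(T_j)\big)+2e_j .$$
The first term is at most $c_q$. It is at most $c_q-1/32$ if $|T_j|\ge2$.
- If $q\in P_j\cap P_{j+1}$, then $c_q=\frac1{16}(1+\frac14+\frac14+\frac18)$ and
$$c'_q\le\tfrac1{16}\big(1+\kappa(T_j)+\kappa(T_{j+1})+\kappa(T_j\oplus T_{j+1})\big)+2e_j+2e_{j+1}.$$
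The three sets are nonempty and at most two are singletons, so the first term is at most $c_q$. It is at most $c_q-1/256$ if $T_j$ and $T_{j+1}$ are nonadjacent singletons.

If instead $q\in P_j$ for a nonlinear $j$, then trivially $c'_q\le c_q+4e_j$. The weights $w_q$ lie between two positive constants. So Lemma D.2 and (2) bound the expected number of deficits of $1/32$ or $1/256$ by $O(\delta\log n)$.

Define $p(j)=i$ when $j$ is linear and $T_j=\{i\}$. This map is 1–1. We have just bounded its expected numbers of breaks and undefined values, and together with (2) this bounds $\mathbb E|B\oplus p^{-1}(A)|$.

Between consecutive breaks, $p$ is 1–1 with steps $\pm1$, so it is monotone. Each such segment can be described in $O(\log n)$ bits. Hence $H(p)=O(\Lambda)$. □

We now turn to the words themselves. Let $\beta_i$ be the law of $x_{P_i}\in\{0,1\}^3$ under $\beta$.

**Lemma D.4** (Phrases have no symmetries)**.** *For any indices $i,j$ and any random $\xi,\zeta\in\{0,1\}^3$,*
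$$\Pr[\xi\ne\zeta\text{ or }i\not\equiv j\ (\mathrm{mod}\ 3)]=O(\Phi),\quad\text{where }\Phi=\mathrm{KL}(\xi\|\beta_i)+\mathrm{KL}(\zeta\|\beta_j)+H(\zeta\mid\xi).$$

*Proof.* We may assume that $\Phi$ is below a small constant. Let $\psi(\xi)$ be the most likely value of $\zeta$ given $\xi$. Then $\Pr[\zeta\ne\psi(\xi)]\le H(\zeta\mid\xi)\le\Phi$.

By Pinsker's inequality, $\psi$ carries $\beta_i$ to within $O(\sqrt\Phi)$ of $\beta_j$ in total variation. There are finitely many possible triples $(\psi,\beta_i,\beta_j)$, so $\psi$ carries $\beta_i$ exactly to $\beta_j$. It is thus a probability-preserving bijection.

The odds against a 1 in the three positions of a phrase are $(2,7,3)$, $(3,7,5)$ or $(5,7,2)$, depending on its index mod 3. The ratio of the largest probability to the smallest is then 42, 105 or 70, which forces $i\equiv j$. By unique factorization the eight probabilities are distinct, so $\psi$ is the identity. □

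Call $j$ *interior* if $1<j<m$ and neither $j-1$ nor $j$ is a break. An interior $j$ is *mismatched* if $U_{P_j}\ne X_{P_{p(j)}}$ or $p(j)\not\equiv j\pmod3$.

**Lemma D.5** (Identifying the words)**.** *The expected number of mismatched indices is $O(\Lambda)$.*

*Proof.* Put
$$\tilde Y=\mathrm{echo}(X,A),\qquad \tilde V=\mathrm{echo}(U,p^{-1}(A)),\qquad \Sigma=(p,\tilde Y,\tilde V).$$
We write $H_\Sigma$ and $\mathrm{KL}_\Sigma$ for quantities computed under the conditional law given the value of $\Sigma$.

By (1), (F3) and Lemma D.3, each of $H(Y\mid\tilde Y)$, $H(\tilde V\mid V)$ and $H(V\mid\tilde V)$ is $O(\Lambda)$. Since $V=g(Y)$ and $H(p)=O(\Lambda)$,
$$H(\Sigma\mid\tilde Y)=O(\Lambda). \tag{3}$$

*Step 1: the blank words are still distributed almost as under $\beta$.* Let $\bar h=\mathbb E\,h([n]\setminus S(A))$. By (F2) and (3), $H(X\mid\Sigma)\ge\bar h-O(\Lambda)$. It follows that
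$$H(U\mid\Sigma)\ge H(X\mid\Sigma)-H(V\mid\tilde V)-H(X\mid U,V)\ge\bar h-O(\Lambda).$$

The expected sum of $w_q(X_q)$ over the blanks of $\tilde Y$ is $\bar h\pm O(\Lambda)$. The same holds for $w_q(U_q)$ over the blanks of $\tilde V$, as one sees by replacing $p^{-1}(A)$ with $B$, which is independent of $U$. In both cases, therefore, the conditional law of the blank words has expected divergence $O(\Lambda)$ from $\beta$.

For $i\notin A$, put $C_i=P_i\setminus S(A)$. Phrases whose indices have the same parity are disjoint. Applying (F1) to each parity class gives
$$\mathbb E\sum_{i\notin A}\mathrm{KL}_\Sigma(X_{C_i}\|\beta_{C_i})=O(\Lambda),\qquad 
\mathbb E\sum_{j:\,P_j\text{ blank in }\tilde V}\mathrm{KL}_\Sigma(U_{P_j}\|\beta_j)=O(\Lambda), \tag{4}$$
where $\beta_{C_i}$ is the marginal of $\beta$ on $C_i$. The first bound, (F2) and the independence of $A$ and $X$ also give
$$\mathbb E\sum_{i\notin A}H_\Sigma(X_{C_i})\ge\mathbb E\sum_{i\notin A}h(C_i)-O(\Lambda). \tag{5}$$

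*Step 2: a true phrase nearly determines the corresponding rewritten phrase.* Let $G_i=(X_{P_i},U_{P_j})$ if $i=p(j)$, and $G_i=X_{P_i}$ if $i$ is not in the range of $p$. For a fixed set $D\subseteq[m]$, define
$$F(D)=H\big((G_i)_{i\in D}\mid p\big).$$
This function is submodular. By (F2) and $H(p)=O(\Lambda)$, every $D$ satisfies $F(D)\ge h(S(D))-O(\Lambda)$. The variable $\Sigma$ carries the same information as $(p,A,(G_i)_{i\in A})$, and $A$ is independent of $X$. So (3) and (F2) give
$$\mathbb E\,F(A)\le H(\tilde Y\mid A)+H(\Sigma\mid\tilde Y)\le\mathbb E\,h(S(A))+O(\Lambda).$$

Let $I$ be the set of odd indices or the set of even indices. Submodularity and these two bounds yield
$$\begin{aligned}
\mathbb E\sum_{i\in A\cap I}\big(F(A)-F(A\setminus\{i\})\big)&\le\mathbb E\big[F(A)-F(A\setminus I)\big]\\
&\le\mathbb E\big[h(S(A))-h(S(A\setminus I))\big]+O(\Lambda)\\
&=\mathbb E\sum_{i\in A\cap I}h\big(P_i\setminus S(A\setminus\{i\})\big)+O(\Lambda).
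\end{aligned}$$
The equality holds because the phrases indexed by $I$ are disjoint.

In the $i$-th term on each side, change variables from $A$ to $A\oplus\{i\}$, which preserves the uniform law. Summing over the two choices of $I$ gives
$$\mathbb E\sum_{i\notin A}H_\Sigma(G_i)\le\mathbb E\sum_{i\notin A}h(C_i)+O(\Lambda).$$
Subtracting (5), we obtain
$$\mathbb E\sum_{i\notin A}H_\Sigma(G_i\mid X_{C_i})=O(\Lambda). \tag{6}$$

*Step 3: the two phrases are equal.* Call an interior $j$ *hidden* if none of $p(j)-1$, $p(j)$, $p(j)+1$ lies in $A$. This property is determined by $\Sigma$. As $p$ is 1–1, these three indices are the images of $j-1,j,j+1$ in some order. So for hidden $j$ we have $C_{p(j)}=P_{p(j)}$, and all of $P_j$ is blank in $\tilde V$.

Given $\Sigma$, apply Lemma D.4 to $X_{P_{p(j)}}$ and $U_{P_j}$ for each hidden $j$. By (4) and (6), the expected number of indices that are both hidden and mismatched is $O(\Lambda)$. Being mismatched is determined by $X$, and given $X$ each interior index is hidden with probability $1/8$. The lemma follows. □

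*Proof of Thm. D.1.* Call $j$ *faithful* if it is interior, is not mismatched, and satisfies $j\in B^\circ\iff p(j)\in A^\circ$. Let $\nu$ be the number of unfaithful indices. By (1), Lemmas D.3 and D.5, and the injectivity of $p$, we have $\mathbb E\,\nu=O(\Lambda)$.

If $j$ and $j+1$ are faithful, then $p(j+1)-p(j)$ is $\pm1$ and is congruent to 1 mod 3, so it equals 1. Consider a maximal run $j_1,\dots,j_2$ of faithful indices. Positions $2j_1,\dots,2j_2$ of $U$ and $V$ are copies of positions $2p(j_1),\dots,2p(j_2)$ of $X$ and $Y$, respectively.

Different runs copy disjoint intervals, because $p$ is 1–1. There are at most $\nu+1$ runs, and they cover all but $O(\nu+1)$ positions. Cut $Z$ into the copied intervals and the remaining single words, reorder these pieces, and substitute the single words. This shows that $\mathrm{mv}(Z,\pi(Z))=O(\nu+1)$. □

## E Translatability of the echo language

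### E.1 Proof of Thm. 4.1

Suppose that the event in the theorem has probability greater than $2^{-t}$. Let $Z$ be drawn from $\rho$ conditioned on this event, so that $\mathrm{KL}(Z\|\rho)\le t$. Since $\pi$ is 1–1, we have $H(Z\mid\pi(Z))=0$ and
$$\mathrm{KL}(\pi(Z)\|\rho)=\mathrm{KL}(Z\|\rho)+\mathbb E\log\frac{\rho(Z)}{\rho(\pi(Z))}\le2t .$$
Thm. D.1 applies with $\Delta\le5t$. For $C$ large enough, it contradicts $\mathrm{mv}(Z,\pi(Z))>C\sqrt{nt}\log^2n$. □

### E.2 Proof of Cor. 4.2

Under $\rho$, the quantity $-\log\rho(z)=m+\sum_qw_q(x_q)$ is a constant plus independent terms in $[0,3]$. By Hoeffding's inequality, it is within $3\sqrt{ns}$ of $H(\rho)$ outside a set of $\rho$-measure at most $2\cdot2^{-2s}$. That set has $\tau$-measure at most $2/n$, so $\gamma(\mathrm{id})\le2/n$.

Outside that set, $\rho(\pi(z))\ge2^{-K}$ implies $\rho(\pi(z))\ge2^{-t}\rho(z)$ for $t=6\sqrt{ns}\ge2s$. By Thm. 4.1, except with $\tau$-probability $\gamma(\pi)+3/n$,
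$$\mathrm{mv}(z,\pi(z))\le r,\qquad\text{where } r=O(n\alpha).$$

*Item 1.* At most $2rk$ windows of length $k$ contain a block boundary or a substituted word. All other windows occur in $z$, so $\ell_k=O(k\alpha)$.

*Item 2.* We first show that the content of an interval of length $L$ can be guessed from the rest of $z\sim\rho$ with probability at most $O(2^{-c_0L})$, for a constant $c_0>0$. Pass to a subinterval of length at least $L/2$ that lies within one half of the sentence.

- In the call, each even position is independently blank in the response with probability $1/2$. It is then guessed with conditional probability at most $7/8$.
- In the response, the interval determines the fair decisions for the phrases it contains. These decisions are independent of the rest of the sentence.

Now let $I,I'$ be disjoint intervals of length $L$, and choose a cut between them. For each value of the hint at that cut, $\pi(z)_{I'}$ is a function of the words outside $I$. Hence
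$$\Pr_\tau[\pi(z)_{I'}=z_I]=O(2^{2s-c_0L}).$$
Since $s\ge\log n$, there is an $L=O(s)$ for which no such equality holds for any $I,I'$, except with probability $1/n$.

When $\mathrm{mv}(z,\pi(z))\le r$, the sentence $\pi(z)$ splits into at most $3r$ pieces, each a single word or a substring of $z$. By the previous paragraph, each piece is either shorter than $L$ or displaced by less than $L$. In either case, it is obtained with at most $2L$ edits from the part of $z$ that occupies the same positions. So $\mathrm{WER}=O(rL/n)=O(s\alpha)$.

*Learning.* For large $n$, every alteration with expected loss at least $\epsilon$ has $\gamma(\pi)>\epsilon/2$, which is Cond. 2.1. Also $\gamma(\mathrm{id})\le\epsilon/8$. Output the translator with the fewest sample translations of prior probability below $2^{-K}$. By the multiplicative Chernoff bound and a union bound, $O((1+\log|\Theta|)/\epsilon)$ samples place the ground truth below frequency $\epsilon/4$ and every bad translator above it, with probability 99%. □

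## F Moved passages and lossy translation

**Passages can be moved.** Suppose that $6\mid m$. Exchange positions $1,\dots,m$ of the call with positions $m+1,\dots,2m$, and exchange the two halves of the list of repeat decisions. This preserves $\rho$ exactly. The new response can be computed from the old one together with the three bits $x_1$, $x_{m+1}$ and $x_n$. So Cond. 2.1 fails for the 0-1 loss already with a three-bit hint, and Thm. 4.1 must allow reordering.

**Lossy translation.** Appendix F of Anonymous [2022] proposes an objective for lossy translators, in which a back-translation term has weight $1/\lambda$, and leaves it unanalyzed. For $Z\sim\tau$ and the best back-translation, its population value is
$$H(\tau)+\mathrm{KL}(\pi(Z)\|\rho)+\big(\tfrac1\lambda-1\big)H(Z\mid\pi(Z)).$$
The ground truth achieves $H(\tau)+\mathrm{KL}(\tau\|\rho)$. Fix $0<\lambda<1$, and consider any map with an $s$-bit hint at the middle cut that does at least as well. It has $\Delta=O_\lambda(1+s+\mathrm{KL}(\tau\|\rho))$, so Thm. D.1 gives, for the echo prior,
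$$\mathbb E[\mathrm{mv}(Z,\pi(Z))]=O_\lambda\Big(\sqrt{n\,\big(1+s+\mathrm{KL}(\tau\|\rho)\big)}\,\log^2n\Big).$$
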